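# A Short Proof of the Misclassification Lower Bound for Convex Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Loker, Srebro and Sridharan (2012) showed that a linear predictor minimizing a convex loss can have misclassification error $\min\{\nu(B+1)/2,\,1/2\}$, even when some predictor of norm at most $B$ has margin error $\nu$. We prove this theorem with a single three-point distribution, the same for every loss, and a single convexity inequality. The argument also improves the constant, and a short extension shows that the hinge loss is exactly optimal for this guarantee.

## 1. Introduction

Finding the half-space with the fewest errors is computationally hard, so learning algorithms usually minimize a convex loss instead. Ben-David et al. (2012) quantified the price of this substitution. They assumed only that some half-space has error $\nu$ at margin $1/B$, and asked how large the misclassification error of a loss minimizer can then be. Their main result (their Theorem 4) says that, whatever the convex loss, it can reach $\min\{\nu(B+1)/2,\,1/2\}$.

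Their proof has two stages. The first treats scaled hinge losses, by distinguishing cases according to the position of the separator and optimizing its angle and offset. The second passes to a general loss through comparison with a hinge loss, a further case distinction, and a limit of rescalings.

We replace both stages by a choice of distribution. We put one class at a single point, and use the $\nu$ fraction of outliers to move the mean of the other class onto that point. By convexity, no linear predictor then beats the best constant, and a constant misclassifies an entire class. The proof uses no derivatives, auxiliary losses or rescaling, and it never has to locate a separator.

### 1.1. More Related Work

The fact that equal class means make a constant predictor optimal is known. Bennett & Mangasarian (1992) observed it for a class-averaged hinge loss, and Rifkin et al. (1999) showed that one added point can make a support vector machine degenerate to a constant. Belrose et al. (2023, Theorem 3.1), studying concept erasure, proved it for all convex losses by Jensen's inequality. Our inequality (2) is the three-point case of their observation. The use of three collinear points with alternating labels comes from Ben-David et al. (2012). Our contribution is to weight the points so that the class means coincide within the allowed margin error, which yields the whole theorem at once.

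Several related lower bounds are known. Long & Servedio (2011) obtain one of the same order under malicious noise, with a weaker constant. Daniely et al. (2014) treat kernel methods using harmonic analysis, and lose logarithmic factors. Diakonikolas et al. (2019) give lower bounds for convex surrogates under Massart noise. For the bound with the constant above, the only earlier proof we know is the original one.

## 2. Setting

Let $\mathcal D$ be a distribution on $U\times\{\pm1\}$, where $U$ is the closed unit ball of $\mathbb R^d$. A *predictor* is an affine function $f(\mathbf x)=\langle \mathbf w,\mathbf x\rangle+w_0$. For $\phi:\mathbb R\to\mathbb R$, write

$$R_\phi(f)=\mathbb E\,\phi(yf(\mathbf x)),\qquad R_{01}(f)=\Pr(yf(\mathbf x)\le0),\qquad R_m(f)=\Pr(yf(\mathbf x)<1).$$

Fix $B>0$ and $0<\nu\le1$ (at $\nu=0$ the lower bounds are zero). Call $\mathcal D$ *admissible* if some predictor $f^\star$ with $\|\mathbf w\|\le B$ has $R_m(f^\star)\le\nu$, and call such an $f^\star$ a *witness*. The misclassification error guarantee of Ben-David et al. is

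$$\mathbf{EG}(\phi,\nu,B)=\sup\big\{R_{01}(\hat f)\;:\;\mathcal D\text{ is admissible and }\hat f\text{ minimizes }R_\phi\text{ over all predictors}\big\}.\tag{1}$$

A *convex loss* is a convex function $\phi:\mathbb R\to\mathbb R$ that is bounded below. It need not be monotone, differentiable or classification calibrated. The original proof also takes $\phi$ to be bounded below, since it places a hinge loss underneath it. For the main theorem we use this only to ensure that a minimizer exists, and Remark 1 covers all other convex functions.

## 3. Bounds on the Misclassification Error Guarantee

The following statement contains Theorem 4 of Ben-David et al., with a better constant.

**Theorem 1.** *For every convex loss $\phi$, in every dimension $d\ge1$,*

$$\mathbf{EG}(\phi,\nu,B)\;\ge\;\min\Big\{\nu\max\{B,1\},\,\frac12\Big\}\;\ge\;\min\Big\{\frac{\nu(B+1)}2,\,\frac12\Big\}.$$

The next two results are supplements. The proof of Theorem 1 uses neither.

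### 3.1. Exact Optimality of the Hinge Loss

Adding one point off the line determines the best possible guarantee. Let $\phi_{\rm hinge}(z)=\max\{0,1-z\}$.

**Theorem 2.** *Let $B>1$ and $d\ge2$. For every convex loss $\phi$,*

$$\mathbf{EG}(\phi,\nu,B)\;\ge\;\mathbf{EG}(\phi_{\rm hinge},\nu,B)\;=\;\min\{2B\nu,\,1\}.$$

Unlike Theorem 1, this result relies on the convention, taken from Ben-David et al., that a prediction of zero is an error for both labels. It also shows that the hinge bound $(B+1)\nu$ in their Proposition 2 needs a restriction on the bias of the witness. That bound is correct, and exact up to truncation at 1, for witnesses with $w_0=0$ (Remark 2).

### 3.2. Ties Between Minimizers

Definition (1) selects the worst minimizer. For the usual losses, including the hinge, logistic, exponential and squared losses, selecting the best one does not avoid the bound of Theorem 1.

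**Theorem 3.** *Let $B>1$, and let $\phi$ be a convex loss that is strictly decreasing on $(-\infty,0]$. For every $0<\beta<\min\{\nu B,1/2\}$, there is an admissible distribution on which $R_\phi$ has a minimizer and every minimizer has $R_{01}\ge\beta$.*

## 4. Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1.* Put

$$M=\min\{1/B,\,1\},\qquad \mu=2M-1,\qquad p=\min\{\nu/M,\,1/2\}.$$

We must show that $\mathbf{EG}(\phi,\nu,B)\ge p$. Let $\mathcal D_p$ be the following distribution on the first coordinate axis:

- mass $1-p$ at $x=\mu$, with label $+1$;
- mass $p(1-M)$ at $x=-1$, with label $-1$;
- mass $pM$ at $x=1$, with label $-1$.

The predictor $f^\star(x)=1+B(x-\mu)$ has $f^\star(\mu)=1$. If the second point has positive mass, then $M=1/B$ and $f^\star(-1)=-1$. Hence $R_m(f^\star)\le pM\le\nu$, and $\mathcal D_p$ is admissible.

The constant predictor $c$ has risk $g_p(c)=(1-p)\phi(c)+p\,\phi(-c)$. Every predictor $f$ satisfies $f(\mu)=(1-M)f(-1)+Mf(1)$, so convexity gives

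$$R_\phi(f)=(1-p)\,\phi(f(\mu))+p\Big[(1-M)\,\phi(-f(-1))+M\,\phi(-f(1))\Big]\;\ge\;g_p(f(\mu)).\tag{2}$$

The continuous function $g_p$ attains its minimum. Indeed, either $\phi$ is constant, or it tends to $+\infty$ in at least one direction and is bounded below, so that $g_p(c)\to\infty$ as $|c|\to\infty$.

By (2), a constant that minimizes $g_p$ minimizes $R_\phi$ over all predictors. It misclassifies a whole class, so its error is at least $\min\{p,1-p\}=p$. $\square$

*Proof of Theorem 2.* We keep $M=1/B$, $\mu$ and $f^\star$ as above. Inequality (2) and the existence of $\min g_p$ hold for every $p\in(0,1)$.

**Lower bound.** Fix $0<\epsilon<\nu$ and put $q=\min\{2(\nu-\epsilon)/M,\,1\}$. In the plane of the first two coordinates, take the following mixture:

- with probability $q$, draw from $\mathcal D_{1/2}$ on the first axis;
- with probability $1-q$, take the point $\mathbf u=(\mu,\sqrt{1-\mu^2})$, labelled $-1$ with probability $\epsilon$ and $+1$ otherwise.

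The predictor $\mathbf x\mapsto f^\star(x_1)$ has margin error at most $qM/2+\epsilon\le\nu$, so the mixture is admissible. Convexity gives $g_{1/2}\ge\phi(0)$. By (2), every predictor $f$ therefore has

$$R_\phi(f)\ge q\,\phi(0)+(1-q)\min g_\epsilon .$$

Let $c$ minimize $g_\epsilon$, and note that $u_2>0$ because $|\mu|<1$. The predictor $\hat f(\mathbf x)=c\,x_2/u_2$ attains the displayed bound, so it is a minimizer. It vanishes on the first axis, so $R_{01}(\hat f)\ge q$. Letting $\epsilon\to0$ gives $\mathbf{EG}(\phi,\nu,B)\ge\min\{2B\nu,1\}$.

**Upper bound.** Since $R_{01}\le R_{\phi_{\rm hinge}}$, it suffices to find, for each admissible distribution, a predictor of hinge risk at most $2B\nu$. Let $f$ be a witness.

If $f>-1$ throughout $U$, or $f<1$ throughout $U$, then one class consists entirely of margin errors and has mass at most $\nu$. One of the constants $\pm1$ then has hinge risk at most $2\nu\le 2B\nu$.

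Otherwise $f$ takes a value at most $-1$ and a value at least $1$ on $U$. Any two of its values on $U$ differ by at most $2B$, so $|f|\le2B-1$ there. Its hinge loss is thus at most $2B$ on margin errors and zero elsewhere. $\square$

*Proof of Theorem 3.* Take $M,\mu,p$ and the three labelled points from the proof of Theorem 1, but change the masses to

$$\beta\ \text{ at }\mu,\qquad p_1=pM\ \text{ at }1,\qquad p_2=1-\beta-pM\ \text{ at }-1.$$

The predictor $f^\star$ is still a witness. With $\lambda_1=M$ and $\lambda_2=1-M$, we have $p_j\ge p\lambda_j$ for $j=1,2$, because $\beta<p\le1/2$.

As $f$ varies, the margins $(z_0,z_1,z_2)=(f(\mu),-f(1),-f(-1))$ range over the whole plane $z_0+\lambda_1z_1+\lambda_2z_2=0$. As a point tends to infinity in this plane, its least coordinate tends to $-\infty$ and the risk tends to $+\infty$. So a minimizer exists.

Suppose a minimizer has $z_0>0$. Then $z_j<0$ for some $j\in\{1,2\}$. Decrease $z_0$ by $t$ and increase $z_j$ by $t/\lambda_j$, with $t>0$ so small that neither changes sign. This move stays in the plane. Let $s_0$ and $s_j$ be the slopes of the chords of $\phi$ over the two intervals traversed. Convexity gives $s_j\le s_0$, and the hypothesis gives $s_j<0$. The risk changes by

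$$t\Big(\frac{p_j}{\lambda_j}\,s_j-\beta s_0\Big)\le t\,(p-\beta)\,s_j<0,$$

a contradiction. Hence every minimizer has $z_0\le0$ and misclassifies the mass $\beta$ at $\mu$. $\square$

**Remark 1** (Convex functions unbounded below). Inequality (2) holds for every convex $\phi:\mathbb R\to\mathbb R$. Thus whenever $R_\phi$ has a minimizer on $\mathcal D_p$, it has a constant one, and Theorem 1 holds as stated. When it has none, there is still a minimizing sequence of constants, each with error at least $p$.

Some such qualification is unavoidable. Take $\phi(z)=-z$, $B>1$ and $\nu<1/(2B)$. By the proof of Theorem 2, every admissible distribution has a predictor $f$ of hinge risk below 1, and hence with $\mathbb E[yf(\mathbf x)]>0$. Then $R_\phi(tf)\to-\infty$ as $t\to\infty$, so the set in (1) is empty.

**Remark 2** (Witnesses without bias). The original constant does not depend on allowing the witness a bias. For $B\ge1$, put $\theta=2/(B+1)$ and $p=\min\{\nu/\theta,\,1/2\}$. Place mass $1-p$ at $1/B$ with label $+1$, and masses $p(1-\theta)$ at $-1/B$ and $p\theta$ at $1$ with label $-1$. Then $f^\star(x)=Bx$ is a witness. Since $\theta-(1-\theta)/B=1/B$, the class means again coincide, and the proof of Theorem 1 gives the bound $p=\min\{\nu(B+1)/2,\,1/2\}$.

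For $B>1$, using this configuration in the proof of Theorem 2, with $\theta$ in place of $M$ and $1/B$ in place of $\mu$, gives the lower bound $\min\{(B+1)\nu,1\}$. The hinge loss attains it, because a witness without bias has $|f|\le B$ on $U$ and so has hinge risk at most $(B+1)\nu$.

## 5. Discussion

The lower bound for convex surrogates is a statement about means. Moving a $1/B$ fraction of one class across the domain shifts its mean across the margin. A budget of $\nu$ outliers can therefore hide a class of mass $\nu B$ from every convex loss at once. Because the resulting minimizer has $\mathbf w=0$, Theorem 1 also survives any constraint $\|\mathbf w\|\le C$ and any penalty on $\mathbf w$ that is smallest at zero. With one additional point, the same example removes the factor of two between the hinge loss and the best convex loss.
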